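# Sparse Projection Tests with Oracle Power for Every Covariance Matrix: A Sharp Threshold at $s\log q\asymp\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much power is lost by not knowing the error covariance $\Sigma$ when a linear hypothesis is tested in a Gaussian multivariate regression. There are $n$ subjects and $q$ responses, and the optimal projection involves at most $s$ responses. The benchmark, taken separately for each $\Sigma$, is the maximin power of an oracle who knows $\Sigma$. We construct a test that controls its level in finite samples and comes within $Cs\log(q\vee n)/\sqrt n$ of this benchmark at every positive definite $\Sigma$. It uses the unregularized, possibly singular, sample covariance matrix. For a single contrast in the sparse high-dimensional regime, we prove a matching lower bound. Oracle power is therefore attainable at all covariance matrices if and only if $s\log q=o(\sqrt n)$. We also find the order of the unavoidable loss of efficiency beyond this threshold.

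**Keywords:** adaptation; Brascamp–Lieb inequality; heritability ratio; maximin power; multivariate regression; sparse projection

## 1 Introduction

Association studies in imaging genetics relate a few covariates to a long vector of correlated phenotypes. The effects are weak, so a test must make good use of the correlations. Yet there are usually too few subjects to estimate the covariance matrix. This paper quantifies the resulting loss of power.

We work with the multivariate linear model
$$\mathbf Y=\mathbf X\mathbf B+\mathbf E,\tag{1}$$
where $\mathbf X$ is a fixed $n\times p$ matrix and the rows of $\mathbf E$ are independent $\mathcal N_q(0,\Sigma)$ vectors. For an $r\times p$ matrix $\mathbf C$ of rank $r$, the hypotheses are
$$H_0:\mathbf{CB}=0\quad\text{v.s.}\quad H_1:\mathbf{CB}\ne0.\tag{2}$$

Sun et al. (2015) proposed the sparse projection regression model (SPReM) for this problem. Its distinctive assumption is that the direction $\Sigma^{-1}(\mathbf{CB})^T$, which for $r=1$ maximizes their heritability ratio, is sparse. They obtained estimation rates for this direction, given an estimator of $\Sigma$ that is consistent in operator norm. They studied level and power by simulation. Three questions remain: (i) whether a sparse projection test can be as powerful as the best test that knows $\Sigma$, (ii) whether this requires any structure on $\Sigma$, and (iii) how many subjects it takes.

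Several lines of work bear on these questions. Liu et al. (2022) estimate the projection direction by repeated sample splitting, and Das et al. (2026) obtain a minimax rate through logistic regression. Worst-case detection rates in sparse regression are also well understood (Ingster et al., 2010; Verzelen, 2012). A worst-case rate, however, can be far from what is achievable at a given $\Sigma$. Hall and Jin (2010) and Kotekal and Gao (2021) give covariance-specific results for sparse means under special correlation structures.

The closest recent results are of two kinds. When $\Sigma$ is known, Abdalla et al. (2026) and Zheng and Wang (2026) together characterize the detection radius of an arbitrary set of directions up to constants. When $\Sigma$ is unknown and the alternatives are dense, Blanchard and Fermanian (2021) obtain covariance-specific rates. Wang (2026) attains the known-covariance maximin power against dense shifts when the spectrum is bounded apart from a few spikes. We know of no earlier result that gives the loss in power against sparse directions when $\Sigma$ is both arbitrary and unknown.

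We answer all three questions. Let $\mathcal R$ be the smallest loss of power, relative to the oracle, that can be guaranteed at every $\Sigma$. Under the dimension conditions of Section 6,
$$\mathcal R\asymp\min\Big\{1,\frac{s\log q}{\sqrt n}\Big\}.\tag{3}$$
The test attaining this rate solves the oracle's problem with the sample covariance matrix in place of $\Sigma$. Although that matrix may have rank far below $q$, we show that it can reproduce the power function of any oracle test over the sparse alternatives.

Several ingredients are borrowed. Conditioning on the total sum of squares and products goes back to Läuter (1996) and underlies rotation tests (Langsrud, 2005). Least favorable priors on a grid are used by Elliott et al. (2015). Our concentration argument rests on the Gaussian Brascamp–Lieb inequality in the form of Chen et al. (2015), and is a Gaussian analogue of the read-$k$ bound of Gavinsky et al. (2015). A threshold of the same order as in (3) arises for confidence intervals in sparse regression (Cai and Guo, 2017).

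Section 2 defines the benchmark and the test. Section 3 states the main results, and Section 4 gives examples. Section 5 discusses limitations. Assumptions and proofs are in Section 6.

## 2 Maximin Sparse Projection Test

### 2.1 Model Setup and Oracle Power

We write $\mathcal N(M,G)$ for the law of a Gaussian matrix with mean $M$ and independent columns of covariance $G$. Let $\mathrm{Wis}_d(m)$ be the $d$-dimensional Wishart law with $m$ degrees of freedom and identity scale. Put
$$\langle W,V\rangle=\operatorname{tr}(W^TV),\qquad \|W\|_G^2=\operatorname{tr}(W^TGW),\qquad z_a=\Phi^{-1}(1-a).$$
Euclidean and Frobenius norms are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$.

Let $\hat{\mathbf B}$ be the least squares estimate and $R$ the residual sum of squares and products. Define
$$Z=\hat{\mathbf B}^T\mathbf C^T\{\mathbf C(\mathbf X^T\mathbf X)^{-1}\mathbf C^T\}^{-1/2},\qquad W=\Sigma^{-1}E(Z),\qquad N=n-p+r.$$
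An orthogonal transformation turns $\mathbf Y$ into $n$ independent rows. The first $r$ rows form $Z^T$, the next $p-r$ have unrestricted nuisance means, and the rest are centered. In particular,
$$Z\sim\mathcal N(\Sigma W,\Sigma),\qquad \Sigma^{-1/2}R\,\Sigma^{-1/2}\sim\mathrm{Wis}_q(N-r),\tag{4}$$
independently. For $r=1$, $W$ is proportional to the SPReM direction. If the tested covariate is orthogonal to the others, $\|W\|_\Sigma^2/n$ is the largest generalized heritability ratio.

Let $\mathcal W_s$ be the set of $q\times r$ matrices with at most $s$ nonzero rows, and put
$$k=s\log(q\vee n).$$
Fix $0<\alpha<\beta<1$. A possibly randomized test is *valid* if it has level $\alpha$ for every $\Sigma\succ0$. The guaranteed power of a test $\psi$ is
$$\beta_\psi(\Sigma,\rho)=\inf\{E\psi:\ W\in\mathcal W_s,\ \|W\|_\Sigma\ge\rho\},$$
where the infimum also runs over the nuisance means. The *oracle power* $\beta_*(\Sigma,\rho)$ is the supremum of $\beta_\psi(\Sigma,\rho)$ over all tests that have level $\alpha$ at this one $\Sigma$.

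By sufficiency, the oracle needs only $Z$. For $G\succeq0$, let $\mathcal E(G)$ be the experiment of observing $\mathcal N(GW,G)$ with $G$ known. We write $\mathrm{pow}_G(\phi,W)$ for the power function of a test $\phi$ in $\mathcal E(G)$. Then $\beta_*(\Sigma,\rho)$ is the maximin power in $\mathcal E(\Sigma)$.

The detection radii $\rho_\psi(\Sigma)$ and $\rho_*(\Sigma)$ are the infima of the $\rho$ for which $\beta_\psi(\Sigma,\rho)\ge\beta$ and $\beta_*(\Sigma,\rho)\ge\beta$, respectively. We measure the cost of not knowing $\Sigma$ in two ways:
$$\mathcal R=\sup_{\rho>0}\ \inf_{\psi\text{ valid}}\ \sup_{\Sigma\succ0}\{\beta_*(\Sigma,\rho)-\beta_\psi(\Sigma,\rho)\},\qquad
\Pi=\inf_{\psi\text{ valid}}\ \sup_{\Sigma\succ0}\frac{\rho_\psi^2(\Sigma)}{\rho_*^2(\Sigma)}.\tag{5}$$
Thus $\mathcal R$ is a loss of power, and $\Pi$ is the factor by which the heritability ratio must increase to compensate.

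### 2.2 Test Procedure

Draw $\Omega$ independently of the data, with $N\Omega\sim\mathrm{Wis}_r(N)$, and set
$$\hat\Sigma=(ZZ^T+R)/N,\qquad V=Z\Omega^{1/2}.\tag{6}$$
The matrix $\hat\Sigma$ is the sample covariance of the residuals from the null fit.

Fix a symmetric $n^{-1/2}$-net $\mathcal U$ of the unit sphere of $\mathbb R^{s\times r}$ with at most $2(3\sqrt n)^{rs}$ points. For each set $S$ of $s$ responses and each $u\in\mathcal U$, form the matrix $D$ with $D_S=\hat\Sigma_{SS}^{-1/2}u$ and all other rows zero. Call this collection $\mathcal D$. Its members satisfy $\|D\|_{\hat\Sigma}=1$, and they form an $n^{-1/2}$-net of $\{W\in\mathcal W_s:\|W\|_{\hat\Sigma}=1\}$ for $\|\cdot\|_{\hat\Sigma}$.

Given $\rho>0$ and a symmetric probability vector $\pi$ on $\mathcal D$, define
$$T_\pi(V)=\sum_{D\in\mathcal D}\pi_D\exp(\rho\langle D,V\rangle).$$
Let $V^*\sim\mathcal N(0,\hat\Sigma)$, which is a wild bootstrap draw with Gaussian multipliers. Let $c_\pi$ be the upper $\alpha_n$ quantile of $T_\pi(V^*)$, where $\alpha_n=\alpha(1-1/n)$. The bootstrap rejection rate is
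$$\mathrm{RR}_\rho(\pi)=\sum_{D\in\mathcal D}\pi_D\,P\{T_\pi(V^*+\rho\hat\Sigma D)>c_\pi\mid\hat\Sigma\}.$$
This is the power of a Neyman–Pearson test against a mixture, so it is convex in $\pi$.

**Algorithm 1** (the test $\psi_\rho$)

a. *Compute $\hat\Sigma$, $V$ and $\mathcal D$.*

b. *Let $\hat\pi$ be the minimizer of $\mathrm{RR}_\rho$ with the smallest Euclidean norm. Put $\hat\beta(\rho)=\mathrm{RR}_\rho(\hat\pi)$ and $\mathcal A_\rho=\{T_{\hat\pi}\le c_{\hat\pi}\}$.*

c. *Reject $H_0$ if $V\notin\mathcal A_\rho$, or if*
$$\max_{|S|=s}\operatorname{tr}(V_S^T\hat\Sigma_{SS}^{-1}V_S)>t_n,\tag{7}$$
*where $t_n$ is the upper $\alpha/\{n\binom qs\}$ quantile of $\chi^2_{rs}$.*

### 2.3 Tuning Parameter Selection

Sun et al. (2015) suggested tuning by the rejection rate. In our setting this can be done without affecting the level. The function $\hat\beta(\rho)$ is continuous and rises from $\alpha_n$ to $1$, so we may define
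$$\hat\rho=\min\{\rho:\hat\beta(\rho)\ge\beta\},\qquad\hat\psi=\psi_{\hat\rho}.$$

**Theorem 2.1** *Suppose that $s\le N$. Under $H_0$, the conditional law of $V$ given $\hat\Sigma$ is $\mathcal N(0,\hat\Sigma)$. The tests $\psi_\rho$ and $\hat\psi$ are valid.*

The rule (7) uses only $\alpha/n$ of the level. Its purpose is to handle strong signals.

**Proposition 2.2** *Assume A1 and A2 of Section 6. There is a constant $K=K(r,\alpha)$ such that (7) holds with probability at least $1-1/n$ whenever $W\in\mathcal W_s$ and $\|W\|_\Sigma^2\ge Kk$.*

## 3 Asymptotic Theory

All bounds below hold in finite samples. Their constants depend only on $r,\alpha,\beta$ and, when A3 is assumed, on $\eta$. Write
$$\delta(\rho)=(1+\rho)\sqrt{k/n}.$$
We first ask what can be achieved in $\mathcal E(\hat\Sigma)$, compared with $\mathcal E(\Sigma)$.

**Theorem 3.1** *Assume A1 and A2. Let $\Sigma\succ0$, let $\phi$ be any test in $\mathcal E(\Sigma)$, and let $\rho^2\le4Kk$. There is an event $\mathcal G$, determined by $\hat\Sigma$, that has probability at least $1-1/n$ whenever the true direction $W_0$ satisfies $\|W_0\|_\Sigma^2\le Kk$. On $\mathcal G$,*
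$$\big|\|W\|_{\hat\Sigma}-\|W\|_\Sigma\big|\le C\sqrt{k/n}\,\|W\|_\Sigma\quad\text{for all }W\in\mathcal W_s,\tag{8}$$
*and some test $\tilde\phi$ in $\mathcal E(\hat\Sigma)$ satisfies*
$$\sup_{W\in\mathcal W_s,\ \|W\|_\Sigma\le\rho}\big|\mathrm{pow}_{\hat\Sigma}(\tilde\phi,W)-\mathrm{pow}_\Sigma(\phi,W)\big|\le C\delta(\rho).\tag{9}$$

Inequality (8) is standard, and the new statement is (9). The test $\phi$ may be any measurable function of all $q$ responses. The statistician need not know $\tilde\phi$. Its existence is enough to bound the value of the optimization in Algorithm 1.

**Theorem 3.2** *Assume A1 and A2. The following hold for every $\Sigma\succ0$.*

*(a) For every $\rho>0$,*
$$\beta_{\psi_\rho}(\Sigma,\rho)\ge\beta_*(\Sigma,\rho)-Ck/\sqrt n.\tag{10}$$

*(b) We have $\rho_*^2(\Sigma)\le\rho_{\hat\psi}^2(\Sigma)\le Kk$. There is a constant $c_1>0$ such that, if $\delta(\rho_*(\Sigma))\le c_1$, then*
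$$\rho_{\hat\psi}(\Sigma)\le\{1+C\delta(\rho_*(\Sigma))\}\,\rho_*(\Sigma).\tag{11}$$

When $k=o(\sqrt n)$, the single test $\hat\psi$ therefore attains the oracle detection radius, including its leading constant, uniformly over all covariance matrices. For larger $k$, it still does so wherever $k\rho_*^2(\Sigma)=o(n)$. The next theorem shows that the rate in (10) cannot be improved.

**Theorem 3.3** *Assume A1–A3.*

*(a) There is a radius $\rho\asymp\sqrt k$ such that every valid test $\psi$ satisfies*
$$\sup_{\Sigma\succ0}\{\beta_*(\Sigma,\rho)-\beta_\psi(\Sigma,\rho)\}\ge c\min(1,k/\sqrt n).$$

*(b) For every valid test $\psi$, there is a $\Sigma\succ0$ with*
$$\rho_\psi^2(\Sigma)\ge ck\qquad\text{and}\qquad\rho_*^2(\Sigma)\le C(\sqrt s+\log q+n/k).$$

**Corollary 3.4** *Assume A1–A3. Then (3) holds, so $\mathcal R\to0$ if and only if $s\log q=o(\sqrt n)$. In that case $\Pi\to1$. For every $s$ allowed by A1–A3, if $\log q\le n^{1/4}$, then*
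$$\Pi\asymp1+\min\Big\{\frac{(s\log q)^2}{n},\ \sqrt s\,\log q\Big\},\tag{12}$$
*and $\hat\psi$ attains this order.*

**Remark** The oracle power can itself be estimated. The proof of Theorem 3.2 shows that, under $H_0$ and for $\rho^2\le Kk$,
$$E|\hat\beta(\rho)-\beta_*(\Sigma,\rho)|\le Ck/\sqrt n.$$

## 4 Examples

We take $r=1$ throughout this section.

### 4.1 Example 1: One Active Response

Let $s=1$. Suppose all responses have unit variance, the first is independent of the rest, and the rest have common correlation $1/2$. If $\|W\|_\Sigma=\rho$, then either $Z_1$ or the standardized sum of $Z_2,\dots,Z_q$ has mean at least $\rho/\sqrt2$ in absolute value. Hence $\rho_*^2\le C$. By (11), $\rho_{\hat\psi}=\{1+o(1)\}\rho_*$ whenever $\log q=o(n)$.

At its largest penalty, the choice made in the data analysis of Sun et al. (2015), SPReM retains the response with the largest estimated effect. The known-covariance version of this test uses $\max_j|Z_j|$. Its critical value is at least $c\sqrt{\log q}$. An effect on the first response leaves the other coordinates unchanged, so this test needs $\rho^2\ge c\log q$. Its efficiency relative to $\hat\psi$ tends to zero.

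### 4.2 Example 2: Factor Structure

Suppose that $s^2\le q^{1-\eta}$. For $\Sigma=I$, we have $\rho_*^2\asymp s\log q$ (Collier et al., 2017). This is the worst-case order when $q\ge n$.

Now let $\Sigma=I+L^TL$, where $L$ is a $d\times q$ matrix with $|Lw|^2\ge|w|^2/2$ for all $s$-sparse $w$. Such matrices exist with $d\le Cs\log q$ (Baraniuk et al., 2008). The row space of $L$ is invariant under $\Sigma$. The chi-square test on that space has at most $d$ degrees of freedom and noncentrality at least $|LW|^2\ge\|W\|_\Sigma^2/3$. Therefore
$$\rho_*^2\le C\sqrt{s\log q},$$
the square root of the worst-case order. By (11), $\hat\psi$ attains $\{1+o(1)\}\rho_*$ when $k=o(n^{2/3})$, without being told that a factor structure exists.

## 5 Discussion

For testing against sparse projection directions, $\Sigma$ need not be estimable in operator norm. Below the threshold $s\log q\asymp\sqrt n$, knowing $\Sigma$ has asymptotically no value for maximin power. Above it, the worst-case value of that knowledge is given by (12).

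The results have four limitations. First, the errors are Gaussian. Second, $s$ is supplied by the user. Third, Algorithm 1 is a convex program in $e^{O(k)}$ variables, and we make no claim of computational efficiency for growing $s$. Fourth, the lower bounds concern $r=1$ and use ill-conditioned matrices, so smaller covariance classes may have a higher threshold.

## 6 Assumptions and Proofs

**Assumption A1.** Model (1) holds with $\operatorname{rank}(\mathbf X)=p\le n/2$ and $1\le s\le q$.

**Assumption A2.** $k\le c_0n$ for a sufficiently small constant $c_0=c_0(r,\alpha,\beta)$.

**Assumption A3.** $r=1$, $n\vee s^2\le q^{1-\eta}$ for a fixed $\eta\in(0,1)$, and $s\ge s_0$ for a sufficiently large constant $s_0=s_0(\alpha,\beta,\eta)$.

**Remark** None of the assumptions restricts $\Sigma$. Since $k\ge\log n$, A2 forces $n$ to be large. A3 is used only for the lower bounds.

We use three standard facts.

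**(F1)** Every power function in $\mathcal E(G)$ is 1-Lipschitz for $\|\cdot\|_G$, by Pinsker's inequality.

**(F2)** If $B\sim\mathrm{Wis}_d(m)$ and $d+t\le m$, then $P\{\|B/m-I\|>C\sqrt{(d+t)/m}\}\le2e^{-t}$ (Davidson and Szarek, 2001).

**(F3)** Let $X$ be chi-square with $d$ degrees of freedom and noncentrality $\nu$. Each of the events
$$X\ge d+\nu+2\sqrt{(d+2\nu)t}+2t,\qquad X\le d+\nu-2\sqrt{(d+2\nu)t}$$
has probability at most $e^{-t}$ (Birgé, 2001, Lemma 8.1).

**Proof of Theorem 2.1** Let $\Xi$ be an $N\times r$ standard Gaussian matrix, and put $U=\Xi(\Xi^T\Xi)^{-1/2}$. Define the $N\times q$ matrix $Y=U(\Sigma W)^T+E_0$, where $E_0$ is independent of $\Xi$ and has independent $\mathcal N(0,\Sigma)$ rows. Let $P_W$ be the law of $(\Xi,Y)$.

Given $\Xi$, the matrices $Y^TU$ and $Y^T(I-UU^T)Y$ have the joint law (4). We may therefore take
$$Z=Y^TU,\qquad\Omega=\Xi^T\Xi/N,\qquad\hat\Sigma=Y^TY/N,\qquad V=Y^T\Xi/\sqrt N.\tag{13}$$
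Under $P_0$, $\Xi$ is independent of $Y$, so $V\mid Y\sim\mathcal N(0,\hat\Sigma)$. Both $\mathcal A_\rho$ and $\hat\rho$ are functions of $\hat\Sigma$. The conditional rejection probability is thus at most $\alpha_n+\alpha/n=\alpha$. ∎

We keep the representation (13) and introduce a second law $Q_W$ for $(\Xi,Y)$. Under $Q_W$, $Y$ has its null law and $\Xi\mid Y\sim\mathcal N(YW/\sqrt N,I)$. Consequently,
$$V\mid Y\sim\mathcal N(\hat\Sigma W,\hat\Sigma)\quad\text{under }Q_W.\tag{14}$$

**Proof of Proposition 2.2** By (F3), $t_n\le C_0k$. Some column $W_j$ has $\|W_j\|_\Sigma^2\ge Kk/r$. Put $w=W_j/\|W_j\|_\Sigma$ and $x=|Z^Tw|^2$. Outside an event of probability $e^{-Kk/(8r)}+Ce^{-cN}$, we have
$$x\ge Kk/(4r),\qquad w^TRw\le2N,\qquad \Omega\succeq I/2.$$
By the Cauchy–Schwarz inequality, the left side of (7) is then at least
$$\frac{|V^Tw|^2}{w^T\hat\Sigma w}\ge\frac{Nx}{2(x+2N)}\ge\min(x/8,N/4).$$
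It suffices to choose $K$ large and then $c_0$ small. ∎

**Proof of Theorem 3.1** Define
$$F_W(Y)=E_{Q_W}\{\phi(Z)\mid Y\}.\tag{15}$$
Given $Y$, the statistic $V$ is sufficient for $W$ in the family $(Q_W)$. By (14), $\tilde\phi(V)=E_{Q_0}\{\phi(Z)\mid Y,V\}$ is a test in $\mathcal E(\hat\Sigma)$ with power function $F_W(Y)$. This function does not change when $Y$ is multiplied on the left by an orthogonal matrix. It therefore depends on $Y$ only through $\hat\Sigma$.

For each support $S$ of size $s$, take a $\rho n^{-1/2}$-net, in $\|\cdot\|_\Sigma$, of the matrices supported on $S$ with $\|W\|_\Sigma\le\rho$. These nets have at most $e^{Ck}$ points in total. Apply Lemma 6.3 at each point, and apply (F2) to each $\Sigma_{SS}^{-1/2}\hat\Sigma_{SS}\Sigma_{SS}^{-1/2}$. In both cases take $t=C'k$ with $C'$ large, as A2 permits.

A union bound gives an event $\mathcal G$ with $P_0(\mathcal G^c)\le e^{-(K+2)k}$. On this event (8) holds, and the bound in (9) holds at all net points. By (F1) and (8), it extends to all the stated $W$.

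Finally, $dP_{W_0}/dP_0$ has second moment $\exp(\|W_0\|_\Sigma^2)$ under $P_0$. Hence
$$P_{W_0}(\mathcal G^c)\le\{e^{Kk}P_0(\mathcal G^c)\}^{1/2}\le e^{-k}\le1/n.\qquad∎$$

**Proof of Theorem 3.2** By the power of an acceptance region we mean the probability of its complement. By Lemma 6.1(b), $\hat\beta(\rho)$ is the level-$\alpha_n$ maximin power against $\rho\mathcal D$ in $\mathcal E(\hat\Sigma)$. It is attained by the convex symmetric region $\mathcal A_\rho$.

(a) By Proposition 2.2, we need only consider $W\in\mathcal W_s$ with $\rho^2\le\|W\|_\Sigma^2\le Kk$. Write $\delta=\delta(\rho)$, so that $\delta\le Ck/\sqrt n$.

Apply Theorem 3.1, with radius $2\rho$, to the oracle's maximin test $\phi$ for radius $\rho$. On $\mathcal G$, (8) and (F1) give
$$\mathrm{pow}_\Sigma(\phi,\rho D)\ge\beta_*(\Sigma,\rho)-C\delta\quad\text{for all }D\in\mathcal D.$$
By (9), $\tilde\phi$ obeys a bound of the same form and has size at most $\alpha+C\delta$. Multiplying it by $\alpha_n/(\alpha+C\delta)$ gives a test of level $\alpha_n$. Hence
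$$\hat\beta(\rho)\ge\beta_*(\Sigma,\rho)-C\delta\quad\text{on }\mathcal G.\tag{16}$$

On $\mathcal G$, the matrix $\rho W/\|W\|_\Sigma$ is within $C\delta$ of $\rho\mathcal D$ in $\|\cdot\|_{\hat\Sigma}$. By (F1) and Lemma 6.1(a), the power of $\mathcal A_\rho$ at $W$ in $\mathcal E(\hat\Sigma)$ is at least $\hat\beta(\rho)-C\delta$. By Lemma 6.2 and Pinsker's inequality, $P_W$ and $Q_W$ are within $Ck/\sqrt n$ in total variation. Using (14), we obtain
$$\beta_{\psi_\rho}(\Sigma,\rho)\ge E_{P_0}\hat\beta(\rho)-Ck/\sqrt n.\tag{17}$$
Together, (16) and (17) prove (10). Since $\beta_{\psi_\rho}\le\beta_*$, they also prove the remark in Section 3.

(b) The first assertion follows from Theorem 2.1 and Proposition 2.2. Put $\rho=\rho_*(\Sigma)$ and $\delta=\delta(\rho)\le c_1$. By (F1) and Lemma 6.1(b), $\beta_*(\Sigma,\cdot)$ is continuous, so $\beta_*(\Sigma,\rho)=\beta$.

Let $\mathcal G$ be the event from part (a). On $\mathcal G$, (16) and Lemma 6.1(a) give $\hat\rho\le(1+C\delta)\rho$. Let $\mathcal A=\mathcal A_{\hat\rho}$. In $\mathcal E(\hat\Sigma)$, its power is at least $\beta-\hat\rho/\sqrt n\ge\beta-C\delta$ at every $W\in\mathcal W_s$ with $\|W\|_{\hat\Sigma}=\hat\rho$. By Lemma 6.1(a) and (8), its power is at least $\beta$ at every $W\in\mathcal W_s$ with
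$$\|W\|_\Sigma=\rho_1:=(1+C_1\delta)\rho.$$

Suppose that $\hat\psi$ has power less than $\beta$ at some $W\in\mathcal W_s$ with $\|W\|_\Sigma=\lambda\rho_1$ and $\lambda\ge1$. Then $\|W\|_\Sigma^2\le Kk$. Put $\mathcal H=\mathcal G\cap\{V\in\mathcal A\}$. Theorem 3.1, (14) and Lemma 6.1(a) give
$$P_W(\mathcal H)\ge a:=1-\beta-1/n,\qquad Q_W(\mathcal H)\le\Phi\{z_\beta-(\lambda-1)(z_\alpha-z_\beta)\}.\tag{18}$$

Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws. The second derivative of $-\log\Phi$ is positive and continuous, and it tends to $1$ at $-\infty$. Hence $x\mapsto\mathrm{kl}(a,\Phi(x))$ has second derivative at least $c\min(a,1-a)$, and
$$\mathrm{kl}(a,\Phi(x))\ge c\{x-\Phi^{-1}(a)\}^2.$$
Also $\Phi^{-1}(a)\ge z_\beta-C/n$. By (18), the data processing inequality and Lemma 6.2,
$$\{(\lambda-1)(z_\alpha-z_\beta)-C/n\}_+^2\le C\,\mathrm{KL}(P_W\|Q_W)\le C\lambda^2\rho_1^2k/n\le C\lambda^2\delta^2.$$
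For small $c_1$, this forces $\lambda\le1+C\delta$, which proves (11). ∎

**Proof of Theorem 3.3** The construction has three parts. Strong factors leave just one hard direction on each support. A weak common factor lets the oracle detect these directions. On one hidden support, the weak loadings are lowered by too little for the data to reveal which support it is.

Throughout, $k=s\log q$, and we put $c_2=\eta/20$.

*Step 1: the covariance matrices.* Partition the responses into $s$ groups $J_1,\dots,J_s$, each of size at least $q/(2s)\ge2$. A *transversal* is a set with one element in each group. A *pair vector* is a vector $(e_j-e_l)/\sqrt2$ with $j\ne l$.

Let $A=A_\tau$ be the $(s-1)\times q$ matrix of Lemma 6.4. For each $s$-set $T$, its kernel contains a unit vector $u_T^\tau$ supported on $T$. As $\tau\to0$, this vector converges to a limit $u_T$. The limit is $s^{-1/2}\mathbf 1_T$ if $T$ is a transversal, and a pair vector otherwise.

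For $\theta,\gamma\in(0,1]$, and for $S$ a transversal or the empty set, define
$$b_S=\theta s^{-1/2}(\mathbf 1-\gamma\mathbf 1_S),\qquad H_S=I+b_Sb_S^T,\qquad\Sigma_S=H_S+\Lambda A^TA.$$
Put $\theta_0=\theta(1-\gamma)$ and $\theta_1=\theta(1-\gamma/2)$. In this proof, $o(1)$ refers to letting $\Lambda\to\infty$ and then $\tau\to0$, with $n,q,s$ fixed. It is uniform over tests and over directions with bounded $\Sigma_S$-norm.

A row with law $\mathcal N(\Sigma_Sw,\Sigma_S)$ can be written as
$$\sqrt\Lambda A^Tf+b_Sh+\varepsilon,\qquad(f,h,\varepsilon)\sim\mathcal N\big((\mu,\,b_S^Tw,\,w),I\big),\qquad\mu=\sqrt\Lambda Aw.\tag{19}$$
The submatrix $A_T$ has full row rank. The vectors supported on $T$ are therefore parametrized by $(\mu,t)\in\mathbb R^{s-1}\times\mathbb R$ through
$$w=tu_T^\tau+\Lambda^{-1/2}A_T^+\mu=tu_T+o(1),\qquad\|w\|_{\Sigma_S}^2=|\mu|^2+t^2\|u_T\|_{H_S}^2+o(1),\tag{20}$$
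where $A_T^+$ is the pseudoinverse, padded with zero rows.

*Step 2: what the oracle can detect.* Fix a transversal $S$, and write $H=H_S$. By Lemma 6.1(b), it is enough to consider alternatives with $\|w\|_{\Sigma_S}=\rho$.

Put $\hat f=\Lambda^{-1/2}(AA^T)^{-1}AZ$. For a nonzero combination $v=\sum a_{T'}u_{T'}$, put
$$X_v=\Big(\sum a_{T'}u_{T'}^\tau\Big)^TZ\big/\|v\|_H.$$
By (19), $X_v$ does not involve $f$. Under the alternative (20), the law of $(\hat f,X_v)$ is within $o(1)$ in total variation of
$$\mathcal N\big((\mu,\ t\,v^THu_T/\|v\|_H),\,I_s\big).\tag{21}$$

Let $0<\epsilon<1/2$, and suppose that
$$\rho^2\ge C_2\{\sqrt{s\log(1/\epsilon)}+\log(q/\epsilon)\}\tag{22}$$
for a large absolute constant $C_2$. Let $\phi_0$ reject if $|\hat f|^2$ exceeds the upper $\epsilon$ quantile of $\chi^2_{s-1}$, or if $|X_v|>z_{\epsilon/(2q^2)}$ for some $v$ among $u_S$ and the pair vectors $u_{T'}$. We use one representative of each distinct pair vector, so there are at most $q^2$ choices of $v$. The size of $\phi_0$ is at most $2\epsilon+o(1)$.

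By (F3) and (20)–(22), the power of $\phi_0$ is at least $1-\epsilon-o(1)$ in each of the following cases.

1. $|\mu|^2\ge\rho^2/2$.
2. $|\mu|^2<\rho^2/2$ and $T$ is not a transversal. For $v=u_T$, the last mean in (21) has absolute value at least $\rho/\sqrt2-o(1)$.
3. $|\mu|^2<\rho^2/2$ and $T$ is a transversal with $|T\cap S|\ge s/2$. Here $\|u_T\|_H^2$ and $\|u_S\|_H^2$ are at most $2$, and $u_S^THu_T\ge1/2$. For $v=u_S$, the last mean has absolute value at least $\rho/(4\sqrt2)-o(1)$.

In the *remaining case*, $|\mu|^2<\rho^2/2$ and $T$ is a transversal with $\theta_T:=b_S^Tu_T\in[\theta_1,\theta]$. Take
$$\bar v=\sum_{g=1}^s\mathbf 1_{J_g}/|J_g|,$$
which is a multiple of the average of $u_{T'}$ over all transversals. Then $\bar v^Tu_T=|\bar v|^2/\sqrt s$ and $m:=\bar v^Tb_S\ge\theta\sqrt s/2$. Therefore
$$\bar v^THu_T=\frac{|\bar v|^2}{\sqrt s}+m\theta_T\ge\theta_T\Big(m+\frac{|\bar v|^2}{2m}\Big)\ge\theta_T\|\bar v\|_H.$$
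Let $x$ be the last mean in (21) for $v=\bar v$. By (20),
$$x^2\ge t^2\theta_T^2\ge\frac{\rho^2-|\mu|^2}{1+\theta_1^{-2}}-o(1).\tag{23}$$

*Step 3: what a valid test can detect.* Suppose that $\theta^2\gamma^2\le c_2k/n$. Let $\pi$ be a compactly supported law for $(\mu,t)$ under which $t^2\le c_2k$ and $|\theta_0t|\le1$. Let $\mathrm{NP}(\pi)$ be the best level-$\alpha$ power for testing $\mathcal N(0,I_s)$ against $\int\mathcal N((\mu,\theta_0t),I_s)\,d\pi$.

Draw a uniform transversal $S$ and, independently, $(\mu,t)\sim\pi$. Generate the data with covariance $\Sigma_S$, direction (20) with $T=S$, and zero nuisance means. We claim that every valid test has average power at most
$$\mathrm{NP}(\pi)+\epsilon_1+o(1),\qquad\epsilon_1=q^{-\eta/4}\min(1,s/\sqrt n)+e^{-cn}.\tag{24}$$

Represent all $n$ canonical rows as in (19). Only the first has a nonzero mean. At a cost of $o(1)$ in total variation, we replace its latent mean by $(\mu,\theta_0t,tu_S)$. The law of the variables $(f_i,h_i)$ then does not depend on $S$. Row $i$ equals
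$$\sqrt\Lambda A^Tf_i+b_\emptyset h_i+\varepsilon_i',\qquad\varepsilon_i'=\varepsilon_i-\theta\gamma h_iu_S.$$

Condition on $\mu$, $t$ and all the $(f_i,h_i)$, and write $\mathbf h=(h_1,\dots,h_n)^T$. Given $S$, the columns of the matrix $(\varepsilon'_{ij})$ are independent Gaussian vectors with covariance $I_n$. Those outside $S$ are centered, and those in $S$ have mean
$$\xi=s^{-1/2}(te_1-\theta\gamma\mathbf h).$$
With probability at least $1-e^{-cn}$, we have $|\mathbf h|^2\le4n$. In that case $|\xi|^2\le10c_2\log q=(\eta/2)\log q$.

The elements of $S$ are independent across groups. The chi-square divergence of the mixture over $S$ from pure noise is therefore
$$\prod_{g=1}^s\Big(1+\frac{e^{|\xi|^2}-1}{|J_g|}\Big)-1\le\exp(2s^2q^{\eta/2-1})-1\le4q^{-\eta/2}\min(1,s^2/n),$$
by A3. Replacing $(\varepsilon'_{ij})$ by independent standard noise thus costs at most $\epsilon_1$ in total variation. The resulting law differs from the null law at $\Sigma_\emptyset$ only in the distribution of $(f_1,h_1)$. A valid test has level $\alpha$ at $\Sigma_\emptyset$, so (24) follows.

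*Step 4: proof of (a).* Take
$$\rho^2=c_2k,\qquad\theta=1/\rho,\qquad\gamma=\min(1/2,\ c_2k/\sqrt n),\qquad\epsilon=1/q.$$
Then $\theta^2\gamma^2\le c_2k/n$. For large $s_0$, we also have $\theta\le1$ and (22).

Define $\mathcal Q(\mu,x)=|\mu|^2+(1+\theta_0^{-2})x^2$. Consider testing $\mathcal N(0,I_s)$ at level $\alpha$ against means on the ellipsoid $\{\mathcal Q=\rho^2\}$. Lemma 6.1(b) provides a maximin power $\beta_0$, a least favorable prior and a convex symmetric acceptance region $\mathcal A_0$.

The ellipsoid contains a point of norm at most $1$, so $\beta_0\le1-c$. Each of its points has $|\mu|^2\ge\rho^2/2$ or $x^2\ge1/10$. Combining a level-$\epsilon$ chi-square test with a level-$(\alpha-\epsilon)$ two-sided normal test shows that $\beta_0\ge\alpha+c$.

Apply Step 3 to the least favorable prior, with $t=x/\theta_0$. By (20), the resulting directions have norm $\rho+o(1)$. Rescaling them to norm $\rho$ changes power by $o(1)$. Hence every valid $\psi$ satisfies
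$$\min_S\beta_\psi(\Sigma_S,\rho)\le\beta_0+\epsilon_1+o(1),\tag{25}$$
where $S$ runs over the transversals.

For the oracle, note that
$$\frac{1+\theta_0^{-2}}{1+\theta_1^{-2}}=1+\frac{\theta_1^2/\theta_0^2-1}{1+\theta_1^2}\ge1+\frac\gamma2.$$
In the remaining case of Step 2, (23) then gives $\mathcal Q(\mu,x)\ge(1+\gamma/4)\rho^2-o(1)$. By Lemma 6.1(a), the test that rejects when $(\hat f,X_{\bar v})\notin\mathcal A_0$ has power at least $\beta_0+c\gamma-o(1)$ in that case.

Take the union of this test with $\phi_0$, and multiply by $\alpha/(\alpha+3\epsilon)$ to restore the level. For every transversal $S$, we obtain
$$\beta_*(\Sigma_S,\rho)\ge\beta_0+c\gamma-C\epsilon-o(1).\tag{26}$$
Since $\gamma\ge c\min(1,s/\sqrt n)$, the ratio $(\epsilon+\epsilon_1)/\gamma$ is as small as we wish when $s_0$ is large. Subtracting (25) from (26) proves (a).

*Step 5: proof of (b).* Take $\gamma=1$, $\theta^2=c_2k/n$ and $\epsilon=\min(\alpha,1-\beta)/4$. Let the oracle reject when $\phi_0$ rejects or $|X_{\bar v}|>z_{\epsilon/2}$. The size is at most $3\epsilon+o(1)<\alpha$.

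In the remaining case, (23) gives $x^2\ge\rho^2\theta^2/10-o(1)$. Together with (22), this yields
$$\rho_*^2(\Sigma_S)\le C(\sqrt s+\log q+n/k)$$
for every transversal $S$.

Now apply Step 3 to the point mass at $(\mu,t)=(0,\sqrt{c_2k})$. Since $\theta_0=0$, we have $\mathrm{NP}(\pi)=\alpha$. For some $S$, the power of $\psi$ is at most $\alpha+\epsilon_1+o(1)<\beta$. Hence $\rho_\psi^2(\Sigma_S)\ge c_2k-o(1)$. ∎

**Proof of Corollary 3.4** Theorems 3.2(a) and 3.3(a) give (3). Since $\delta(\rho_*)\le Ck/\sqrt n$, (11) gives $\Pi\to1$ when $k=o(\sqrt n)$.

We next show that $\rho_*^2(\Sigma)\ge c\sqrt s$ for every $\Sigma$. Fix a support $S$ and take $W_S=\rho s^{-1/2}\Sigma_{SS}^{-1/2}\sigma$, where $\sigma$ is a uniform sign vector. The mixture likelihood ratio has second moment
$$\cosh^s(\rho^2/s)\le\exp\{\rho^4/(2s)\}.$$
Power $\beta$ is therefore impossible when $\rho^2\le c\sqrt s$.

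If $\delta(\rho_*)\le c_1$, then $\rho_{\hat\psi}^2/\rho_*^2\le C$. Otherwise $\rho_*^2\ge c(\sqrt s+n/k)$, while $\rho_{\hat\psi}^2\le Kk$. This proves the upper bound in (12).

For the lower bound, suppose that $\log q\le n^{1/4}$. Either $\log q\le\sqrt s$, or $n/k\ge n/\log^3q\ge\log q$. The term $\log q$ in Theorem 3.3(b) can thus be dropped. Since $\Pi\ge1$, (12) follows. ∎

**Lemma 6.1** *Consider the model $\mathcal N(\vartheta,I_d)$ and a level $a\in(0,1)$.*

*(a) Let $\mathcal A$ be a closed convex symmetric acceptance region of size $a$. Its power is nondecreasing along rays. If its power at $\vartheta$ is at least $b\in(0,1)$, then for $\lambda\ge1$,*
$$P\{\mathcal N(\lambda\vartheta,I)\in\mathcal A\}\le\Phi\{z_b-(\lambda-1)(z_a-z_b)\}.$$
*In particular, if $a+c\le b\le1-c$, the power at $\lambda\vartheta$ is at least $b+c'\min(\lambda-1,1)$, where $c'>0$ depends only on $c$.*

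*(b) Let $\Theta\subset\mathbb R^d\setminus\{0\}$ be nonempty, compact and symmetric. The Neyman–Pearson power against a mixture over $\Theta$ has a symmetric minimizer, and its minimum is the maximin power. For any such minimizer, the Neyman–Pearson test has a closed convex symmetric acceptance region. This test is maximin over both $\Theta$ and $\bigcup_{\lambda\ge1}\lambda\Theta$.*

**Proof** Ehrhard's (1983) inequality states that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Hence
$$\Psi(\vartheta)=\Phi^{-1}[P\{\mathcal N(\vartheta,I)\in\mathcal A\}]$$
is concave. It is also even, so it is nonincreasing along rays. Concavity gives $\Psi(\lambda\vartheta)\le\lambda\Psi(\vartheta)-(\lambda-1)\Psi(0)$, which proves (a).

For (b), the level-$a$ tests form a convex weak-star compact set, and the priors form a convex weakly compact set. Average power is bilinear and separately continuous. The minimax theorem (Sion, 1958) gives a saddle point, and by convexity the prior can be symmetrized.

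For a symmetric minimizer, the mixture likelihood ratio is convex, even, analytic and nonconstant. Its level sets are null, so the Neyman–Pearson test is almost everywhere unique. A maximin test attains the Neyman–Pearson power against this mixture, so the two tests coincide. The last claim follows from (a). ∎

**Lemma 6.2** *For every $W$,*
$$\mathrm{KL}(P_W\|Q_W)\le\frac{\|W\|_\Sigma^2\,(r+1+\|W\|_\Sigma^2)}{2N}.$$

**Proof** Relative to $P_0=Q_0$, the log likelihood ratios of $P_W$ and $Q_W$ are, respectively,
$$\langle W,Z\rangle-\tfrac12\|W\|_\Sigma^2\qquad\text{and}\qquad\langle W,V\rangle-\tfrac12\|W\|_{\hat\Sigma}^2.$$
Under $P_W$, $Z$ and $\Omega$ are independent, and $E\hat\Sigma=\Sigma+\Sigma WW^T\Sigma/N$. By orthogonal invariance, $E\Omega^{1/2}=\omega I$ for a scalar $\omega$. Therefore
$$\mathrm{KL}(P_W\|Q_W)=(1-\omega)\|W\|_\Sigma^2+|W^T\Sigma W|^2/(2N).$$
We have $\sqrt x\ge1+(x-1)/2-(x-1)^2/2$ for $x\ge0$, and $E|\Omega-I|^2=r(r+1)/N$. Hence $1-\omega\le(r+1)/(2N)$. Finally, $|W^T\Sigma W|\le\|W\|_\Sigma^2$. ∎

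**Lemma 6.3** *Let $\phi$ be any test in $\mathcal E(\Sigma)$, and define $F_W$ by (15). If $\|W\|_\Sigma\le\rho$ and $1+\rho^2\le t\le cN$, then*
$$P_0\Big\{|F_W(Y)-\mathrm{pow}_\Sigma(\phi,W)|>C(1+\rho)\sqrt{t/N}\Big\}\le4e^{-t}.$$

**Proof** After a linear change of response coordinates, we may assume that $\Sigma=I$ and that only the first $d=\min(r,q)$ rows of $W$ can be nonzero. Call that block $W_1$, and split $Y=(Y_1,Y_2)$ accordingly.

Put $\Gamma=Y_1^TY_1/N$. By (F2), with probability at least $1-2e^{-t}$,
$$\|\Gamma-I\|\le C\sqrt{t/N}\le1/2.$$
Fix such a $Y_1$. In (15), $\Xi$ is Gaussian with mean $M=Y_1W_1/\sqrt N$, and $|M|^2\le2\rho^2$. In particular, the law of $U$ does not depend on $Y_2$.

Let $\bar\phi(z_1)$ be the average of $\phi(z_1,z_2)$ over a standard Gaussian $z_2$. Then
$$F_W(Y)=E_U\,\phi(Y_1^TU,Y_2^TU),\qquad\bar F:=E_{Y_2}F_W(Y)=E_U\,\bar\phi(Y_1^TU).$$

*Step 1: the range of $U$ is well spread.* Fix a unit vector $v\in\mathbb R^N$, and put $x=\Xi^Tv$. Let $P$ be an orthogonal projection of rank $N-r-1$ that annihilates $v$ and $M$. Then $\Xi^T\Xi\succeq\Xi^TP\,\Xi$, and the latter matrix is $\mathrm{Wis}_r(N-r-1)$ and independent of $x$. By the formula for the mean of an inverse Wishart matrix,
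$$E(v^TUU^Tv)=E\{x^T(\Xi^T\Xi)^{-1}x\}\le\frac{r+2\rho^2}{N-2r-2}=:\frac\kappa2.\tag{27}$$

*Step 2: concentration in $Y_2$.* We use the following case of Chen et al. (2015, Theorem 1(i)). Suppose that $X_1,\dots,X_m$ are jointly Gaussian, that each is a standard Gaussian vector, and that their joint covariance matrix has operator norm at most $a$. Then, for nonnegative measurable $f_j$,
$$E\prod_jf_j(X_j)\le\prod_j\{Ef_j(X_j)^a\}^{1/a}.\tag{28}$$

Let $U_1,U_2,\dots$ be independent copies of $U$, and put
$$g_j(z)=\phi(Y_1^TU_j,z)-\bar\phi(Y_1^TU_j).$$
By (27), the strong law and Fubini's theorem, we can fix a realization of this sequence with two properties. First, $\|\sum_{j\le m}U_jU_j^T\|\le m\kappa$ for all large $m$. Second, $m^{-1}\sum_{j\le m}g_j(Y_2^TU_j)\to F_W(Y)-\bar F$ for almost every $Y_2$.

Each $X_j=Y_2^TU_j$ is standard Gaussian. Their joint covariance is $(U_i^TU_j)_{i,j\le m}\otimes I$, whose operator norm equals $\|\sum_{j\le m}U_jU_j^T\|$. Each $g_j(X_j)$ is centered and lies in an interval of length one. Apply (28) with $a=m\kappa$, followed by Hoeffding's lemma. For every real $\lambda$,
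$$E\exp\Big\{\frac\lambda m\sum_{j\le m}g_j(X_j)\Big\}\le\prod_{j\le m}\big\{Ee^{\lambda\kappa g_j(X_j)}\big\}^{1/(m\kappa)}\le e^{\lambda^2\kappa/8}.$$
By Fatou's lemma, the same bound holds for $E_{Y_2}\exp\{\lambda(F_W-\bar F)\}$. Thus, with probability at least $1-2e^{-t}$,
$$|F_W(Y)-\bar F|\le\sqrt{\kappa t/2}\le C(1+\rho)\sqrt{t/N}.\tag{29}$$

*Step 3: the first $d$ coordinates.* The power $\mathrm{pow}_\Sigma(\phi,W)$ is the mean of $\bar\phi$ under $\mathcal N(W_1,I)$. It remains to compare this law with that of $Y_1^TU$.

Write $Y_1=\sqrt N\,O\Gamma^{1/2}$ with $O^TO=I_d$. The matrices
$$J=O^T\Xi\sim\mathcal N(\Gamma^{1/2}W_1,I),\qquad B=\Xi^T(I-OO^T)\Xi\sim\mathrm{Wis}_r(N-d)$$
are independent, and
$$Y_1^TU=\sqrt N\,\Gamma^{1/2}J(B+J^TJ)^{-1/2}.$$

Put $\nu=N-d-r-1$. The density of $B$ is proportional to $(\det B)^{\nu/2}e^{-\operatorname{tr}B/2}$. Given $J$, the Kullback–Leibler divergence of the law of $B+J^TJ$ from that of $B$ is therefore
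$$\tfrac12|J|^2-\tfrac\nu2E\log\det(I+JB^{-1}J^T).$$
Let $\zeta=\operatorname{tr}(JB^{-1}J^T)$. The log determinant is at least $\zeta-\zeta^2/2$. For fixed $y$, the variable $y^TB^{-1}y$ has the law of $|y|^2/\chi^2_{\nu+2}$. Hence $E\zeta=|J|^2/\nu$ and, by Minkowski's inequality, $E\zeta^2\le|J|^4/\{\nu(\nu-2)\}$. The divergence is thus at most $|J|^4/\{4(\nu-2)\}$.

By Pinsker's inequality, replacing $B+J^TJ$ by $B$ costs at most $C(1+\rho^2)/\sqrt N$ in total variation. This is at most $C(1+\rho)\sqrt{t/N}$, because $t\ge1+\rho^2$.

After the replacement, and given $B$, we have a Gaussian matrix with at most $r^2$ entries. Its mean is $\Gamma W_1(B/N)^{-1/2}$ and its covariance is $(B/N)^{-1}\otimes\Gamma$. Put $e=\|\Gamma-I\|+\|B/N-I\|$. The total variation distance from $\mathcal N(W_1,I)$ is at most $C(1+\rho)e$. For $e\le1/2$ this follows from the Gaussian divergence formula, and otherwise it is trivial. Since $E\|B/N-I\|\le C/\sqrt N$,
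$$|\bar F-\mathrm{pow}_\Sigma(\phi,W)|\le C(1+\rho)\sqrt{t/N}.$$
Combining this with (29) completes the proof. ∎

**Lemma 6.4** *Partition $\{1,\dots,q\}$ into $s\ge2$ nonempty groups. For small $\tau>0$, there are $(s-1)\times q$ matrices $A_\tau$ in which any $s-1$ columns are linearly independent and which have the following property. For each $s$-set $T$, the unit kernel vector supported on $T$, with a suitable sign, converges as $\tau\to0$. The limit is $s^{-1/2}\mathbf 1_T$ if $T$ is a transversal, and a pair vector otherwise.*

**Proof** Let $g(j)\in\{1,\dots,s\}$ be the group of $j$. Put
$$x_j=g(j)+\tau^{2^j},\qquad a_j=\prod_{1\le h\le s,\ h\ne g(j)}\{g(j)-h\}.$$
Let column $j$ of $A_\tau$ be $a_j^{-1}(1,x_j,\dots,x_j^{s-2})^T$. The $x_j$ are distinct, so any $s-1$ columns are independent. Divided differences of order $s-1$ annihilate polynomials of degree at most $s-2$. The kernel vector on $T$ is therefore proportional to
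$$w_j=a_j\Big/\prod_{l\in T\setminus\{j\}}(x_j-x_l),\qquad j\in T.$$
If $T$ is a transversal, then $w_j\to1$ for every $j\in T$.

Otherwise, $|w_j|\asymp\tau^{-m_j}$ as $\tau\to0$, where
$$m_j=\sum_{l\in T\setminus\{j\},\ g(l)=g(j)}2^{\min(j,l)}.$$
Suppose that a group meets $T$ in $j_1<\dots<j_b$, with $b\ge2$. Then
$$m_{j_{i+1}}-m_{j_i}=(b-i-1)(2^{j_{i+1}}-2^{j_i}).$$
Within this group, the largest exponent is attained exactly at $j_{b-1}$ and $j_b$, and it equals $\sum_{i<b}2^{j_i}$. By uniqueness of binary expansions, different groups give different maxima.

Exactly two coordinates $j,l$ therefore dominate $w$, and they lie in the same group. The first row of $A_\tau$ gives $\sum_{i\in T}w_i/a_i=0$. Since $a_j=a_l$, we conclude that $w_j/w_l\to-1$. ∎
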